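# A short analysis of a full-Newton step infeasible interior-point method with a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound for the infeasible interior-point method of Kheirfam and Haghighi for linear optimization. The algorithm, its update parameter $\theta=1/(22n)$ and the assumption that the starting point dominates an optimal solution are unchanged. The proof measures proximity in the one-norm and treats the kernel direction as a perturbed Newton direction. With $L>0$ the logarithm of the ratio of the initial error to the required accuracy, the algorithm stops after at most $\lceil(22n-\frac12)L\rceil+2$ iterations. This gives the published bound $22nL$ whenever $L\ge6$. An example shows that the published bound, read literally, can fail for small $L$.

**Keywords** Linear optimization · Infeasible interior-point method · Full-Newton step · Kernel functions · One-norm proximity

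**Mathematics Subject Classification (2010)** 90C05 · 90C51

## 1 Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) reduce the residuals and the duality gap together, so they need no feasible starting point. Roos [9] designed an IIPM that takes only full Newton steps, and later showed that its centering steps can be omitted [10]. Kheirfam and Haghighi [5] combined the latter method with the kernel function

$$\phi(t)=\frac{(t-1)^2}{2}+\frac{(t-1)^2}{2t}+\frac18\tan^2h(t),\qquad h(t)=\frac{\pi(1-t)}{4t+2},$$

of Li and Zhang [7]. Their main theorem bounds the number of iterations by $22nL$, with $L$ as in (2) below. Kheirfam [4] followed the same scheme of proof for another direction. Lee and Yun [6] recently treated a whole class of directions, in a method that keeps the centering steps.

The proof in [5] is the only one we know for this algorithm. It establishes three inequalities for the kernel on all of $(0,\infty)$, obtains positivity by a continuity argument, and imports two estimates from [10]. It then combines these into a nonlinear recursion for the proximity measure $\frac12\|v^{-1}-v\|$, where $v=\sqrt{xs/\mu}$.

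We use the measure $\|v^2-e\|_1$ instead. The one-norm is affordable because $\theta$ is of order $1/n$, so an update of $\mu$ changes this measure only by a small constant. A bound on it gives at once the bounds needed on $\min_iv_i$, on $\|v\|^2$ and on the duality gap. The kernel has to be estimated only near $t=1$, and the recursion becomes a sum of three constants. The proof consists of three short lemmas and uses no outside result except LO duality.

Several ingredients are known. Lemma 2 is a variant of the estimate of Roos [10]. The orthogonality relations behind it go back to Mizuno [8] and Zhang [12]; see also [11, Chapter 6] and [6]. Writing $d_xd_s$ as a difference of squares is standard [2, 4]. Gondzio [3] analyzed feasible methods with a relative error in the complementarity equation, which is how we view the kernel direction. One-norms also occur in the work on wide neighborhoods that followed Ai and Zhang [1]. Our contribution is to combine these tools with the one-norm measure so that the other estimates become unnecessary.

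We work with the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Products, quotients and functions of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. As in [5], both problems are feasible, and $\zeta>0$ satisfies $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution $(x^*,y^*,s^*)$. By duality,

$$x^*s^*=0,\qquad 0\le x^*\le\zeta e,\qquad 0\le s^*\le\zeta e.\tag{1}$$

The starting point is $(\zeta e,0,\zeta e)$, with residuals $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. For an accuracy $\epsilon>0$, put

$$M=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\},\qquad L=\log\frac M\epsilon.\tag{2}$$

We assume $\epsilon<M$, since otherwise no iteration is needed.

Under these assumptions we prove the bound $\lceil(22n-\frac12)L\rceil+2$, which is at most $22nL$ for $L\ge6$. Some restriction on $L$ is unavoidable in the latter form. The count in [5] ignores rounding and takes the gap to shrink by the factor $1-\theta$ in every iteration. This is true of $n\mu$, but not exactly of the quantity $x^Ts$ in the stopping test.

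Section 2 recalls the algorithm, and Section 3 estimates the kernel. Section 4 proves the iteration bound. Section 5 gives an instance on which the bound $22nL$ fails with $L\approx3$, and Section 6 concludes.

## 2 Infeasible full-Newton step IPM

An $\epsilon$-solution is a triple $(x,y,s)$ with $x,s\ge0$ for which $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are all at most $\epsilon$.

### 2.1 The perturbed problem

The iterates are kept strictly feasible for a perturbed pair of problems with parameter $\nu\in(0,1]$:

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x>0,\quad s>0.\tag{3}$$

Throughout, $\mu=\nu\zeta^2$, $v=\sqrt{xs/\mu}$ and $v_{\min}=\min_iv_i$. The starting point satisfies (3) with $\nu=1$ and has $v=e$.

### 2.2 The search directions

The step of [5] solves

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\phi'(v).\tag{4}$$

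This system has a unique solution, because $A\,\mathrm{diag}(x/s)A^T$ is positive definite. The new point $(x_+,y_+,s_+)=(x+\Delta x,y+\Delta y,s+\Delta s)$ satisfies the two equations in (3) with $\nu$ replaced by $(1-\theta)\nu$.

Define

$$d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad \eta(t)=t^2-1-t\phi'(t).$$

The last equation in (4) says that $d_x+d_s=-\phi'(v)$, that is,

$$v(d_x+d_s)=e-v^2+\eta(v).\tag{5}$$

Thus $\eta$ is the deviation from the classical Newton equation. Since $x_+=x(v+d_x)/v$ and $s_+=s(v+d_s)/v$, we obtain

$$\frac{x_+s_+}{\mu}=(v+d_x)(v+d_s)=e+\eta(v)+d_xd_s.\tag{6}$$

### 2.3 The algorithm

> **Input:** $\epsilon>0$, $\zeta>0$ and $\theta=\frac1{22n}$.
>
> Set $(x,y,s):=(\zeta e,0,\zeta e)$, $\nu:=1$, $\mu:=\zeta^2$.
>
> **While** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\epsilon$:
>
> 1. solve (4) and set $(x,y,s):=(x_+,y_+,s_+)$;
> 2. set $\nu:=(1-\theta)\nu$ and $\mu:=(1-\theta)\mu$.

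**Fig. 1** The algorithm of [5]

## 3 A technical result

The following estimate is all we need about the kernel.

**Lemma 1** *If $t>0$ and $|t^2-1|\le\frac1{10}$, then $|\eta(t)|\le\frac1{10}|t^2-1|$.*

*Proof* Differentiating $\phi$, with $h'(t)=-6\pi/(4t+2)^2$, gives

$$\eta(t)=\frac{(t-1)^2}{2t}+\frac{3\pi t}{2(4t+2)^2}\cdot\frac{\sin h(t)}{\cos^3h(t)}.$$

We have $t>0.9$, so $|t-1|\le|t^2-1|/1.9\le\frac1{19}$. Since $4t+2>\pi$, we have $|h(t)|\le|t-1|$. Hence $|\sin h(t)|\le|t-1|$ and $\cos^3h(t)\ge(1-\frac1{2\cdot19^2})^3>0.99$. Using also $(4t+2)^2\ge32t$, we get

$$|\eta(t)|\le\Big(\frac1{19\cdot1.8}+\frac{3\pi}{64\cdot0.99}\Big)|t-1|\le0.18\,|t-1|\le\frac{|t^2-1|}{10}.\qquad\square$$

## 4 Analysis of the algorithm

In Lemmas 2 and 3, the point $(x,y,s)$ satisfies (3) and the step solves (4).

### 4.1 Upper bound for $\|d_x-d_s\|$

**Lemma 2** *We have*

$$\|d_x-d_s\|\le\|d_x+d_s\|+\frac{2\theta(n+\|v\|^2)}{v_{\min}}.$$

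*Proof* Put $u=\zeta e-x^*\ge0$ and $z=\zeta e-s^*\ge0$, so that $r_b^0=-Au$ and $r_c^0=A^Ty^*-z$. Let $\hat x=x^*+\nu u$ and $\hat s=s^*+\nu z$. By (3) and (4),

$$A(x-\hat x)=0,\qquad s-\hat s=A^T\big((1-\nu)y^*-y\big),$$

$$A(\Delta x+\theta\nu u)=0,\qquad \Delta s+\theta\nu z=A^T(\theta\nu y^*-\Delta y).$$

Therefore

$$(x-\hat x)^T(s-\hat s)=0,\qquad(\Delta x+\theta\nu u)^T(\Delta s+\theta\nu z)=0.\tag{7}$$

By (1), both $\hat x_i$ and $\hat s_i$ lie in $[0,\zeta]$, and one of them equals $\nu\zeta$. So $\hat x^T\hat s\le n\mu$, and the first relation in (7) yields

$$\nu(u^Ts+z^Tx)\le\hat x^Ts+\hat s^Tx=\hat x^T\hat s+x^Ts\le\mu(n+\|v\|^2).$$

Consequently, the nonnegative vectors

$$a_x=\frac{\theta\nu vu}{x}=\frac{\theta\nu us}{\mu v},\qquad a_s=\frac{\theta\nu vz}{s}=\frac{\theta\nu zx}{\mu v}$$

satisfy $\|a_x\pm a_s\|\le e^T(a_x+a_s)\le\theta(n+\|v\|^2)/v_{\min}$.

The second relation in (7), divided by $\mu$, says that $d_x+a_x$ and $d_s+a_s$ are orthogonal. Their difference and their sum therefore have the same norm, and the triangle inequality gives

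$$\|d_x-d_s\|\le\|d_x+d_s\|+\|a_x+a_s\|+\|a_x-a_s\|.$$

The lemma follows. $\square$

### 4.2 Upper bound for the proximity after a step

**Lemma 3** *Let $\theta=\frac1{22n}$ and $\|v^2-e\|_1\le\frac1{10}$. Then $x_+>0$, $s_+>0$, and*

$$\Big\|\frac{x_+s_+}{\mu}-e\Big\|_1\le\frac1{22},\qquad\Big\|\frac{x_+s_+}{(1-\theta)\mu}-e\Big\|_1\le\frac1{10}.\tag{8}$$

*Proof* The hypothesis gives $v_{\min}>0.9$ and $\|v\|^2\le n+0.1$, and Lemma 1 gives $\|\eta(v)\|_1\le0.01$. Put $p=d_x+d_s$ and $q=d_x-d_s$. By (5) and Lemma 2,

$$\|p\|\le\frac{0.1+0.01}{0.9}<0.125,\qquad\|q\|\le0.125+\frac{2(2n+0.1)}{0.9\cdot22n}<0.35.$$

Since $4d_xd_s=p^2-q^2$, it follows from (6) that

$$\Big\|\frac{x_+s_+}{\mu}-e\Big\|_1\le0.01+\frac{0.125^2+0.35^2}{4}<0.045<\frac1{22}.$$

In particular, the product of $v+d_x$ and $v+d_s$ is positive. So is their sum $2v+p$. Hence both vectors are positive, and so are $x_+$ and $s_+$. Finally, $\|\theta e\|_1=\frac1{22}$ and $1-\theta\ge\frac{21}{22}$, so

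$$\Big\|\frac{x_+s_+}{(1-\theta)\mu}-e\Big\|_1\le\frac{\frac1{22}+\frac1{22}}{1-\theta}\le\frac2{21}<\frac1{10}.\qquad\square$$

### 4.3 Complexity analysis

**Theorem 1** *Let (P) and (D) be feasible, and let $\zeta>0$ satisfy $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution $(x^*,y^*,s^*)$. Let $M$ and $L$ be as in (2), with $0<\epsilon<M$. Then the algorithm in Fig. 1 is well defined and finds an $\epsilon$-solution after at most*

$$\Big\lceil\Big(22n-\frac12\Big)L\Big\rceil+2$$

*iterations. In particular, if $L\ge6$, the number of iterations is at most*

$$22n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}.$$

*Proof* Initially $v=e$. By Lemma 3 and induction, the $k$th iterate satisfies (3) with $\nu=(1-\theta)^k$ and has $\|v^2-e\|_1\le\frac1{10}$. So every step is defined, and the residual norms after $k$ steps are at most $(1-\theta)^kM$.

The $k$th step is taken with $\mu=(1-\theta)^{k-1}\zeta^2$. By the first inequality in (8), the point it produces has

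$$x^Ts\le\Big(n+\frac1{22}\Big)\mu=(1+\theta)(1-\theta)^{k-1}n\zeta^2\le(1-\theta)^{k-2}M.$$

Thus the stopping test is met once $(1-\theta)^{k-2}\le\exp(-L)$. Since

$$-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}{j}\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\frac1{22n-\frac12},$$

this holds for $k=\lceil(22n-\frac12)L\rceil+2$. That number is less than $22nL-\frac L2+3$, which is at most $22nL$ when $L\ge6$. $\square$

*Remark 1* Suppose the gap is measured by $n\mu$, as in the count of [5]. Then the gap and both residuals shrink by exactly the factor $1-\theta$ per step, and the same induction gives the bound $\lceil22nL\rceil$ for every $L>0$. The additive constant in Theorem 1 arises only from testing the true gap $x^Ts$.

## 5 A numerical example

The condition $L\ge6$ holds whenever $\epsilon\le M/404$, and it covers all the experiments in [5]. We show that it cannot simply be deleted. Take

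$$n=2,\qquad A=(1\ \ 0),\qquad b=1,\qquad c=e,\qquad\zeta=1.$$

The optimal solution is $x^*=(1,0)^T$, $y^*=1$, $s^*=(0,1)^T$, so the hypothesis on $\zeta$ holds. Here $r_b^0=0$, $r_c^0=0$, $M=2$ and $\theta=\frac1{44}$.

Every step has $\Delta x_1=\Delta s_2=0$, and hence $d_xd_s=0$. By (6) and $\|\eta(v)\|_1\le0.01$, the gap after $k\ge1$ steps is at least $1.99\,(43/44)^{k-1}$. For $k\le131$ this exceeds $0.1$, because

$$130\log\frac{44}{43}<2.99<\log19.9.$$

With $\epsilon=0.1$ the algorithm therefore needs at least $132$ iterations, whereas $22nL=44\log20<131.9$. Theorem 1 gives the upper bound $133$.

Rounding up does not repair the bound for all $L$ either. The first step in this example is zero, so $\epsilon=1.99$ requires at least two iterations, although $\lceil22nL\rceil=1$.

## 6 Concluding remarks

The complexity of the method of [5] follows from the single invariant $\|v^2-e\|_1\le\frac1{10}$. The argument needs neither the existence of the perturbed central paths nor the restriction $n\ge2$ made in [5].

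The kernel enters only through Lemma 1, so Theorem 1 holds for every kernel that satisfies this local inequality. This includes the logarithmic kernel, for which $\eta=0$. For that kernel, the finer analysis of Roos [10] allows the larger value $\theta=1/(8n)$, which we do not recover here.
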